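\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Approximate equilibria in two-dimensional\\ pure Hotelling games with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pure Hotelling game, each of $n$ players picks a location and earns the mass of consumers to whom he is closest. We consider compact two-dimensional markets with an arbitrary continuous positive density of consumers. On a smooth surface without boundary, for every $\epsilon>0$ and all large $n$, we construct a pure profile in which no player can multiply his payoff by more than $1+\epsilon$. For a Lipschitz density, a number of players of order $\epsilon^{-2}$ is enough. When the market has a smooth boundary, as a disc does, the same bound holds for all but $O(\sqrt n)$ players, and nobody can gain more than $3\%$. The proof rests on a formula for the area of a Voronoi cell. It shows that, in the uniformly populated plane, the centers of any covering by equal discs without triple overlap form an exact equilibrium.
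\end{abstract}

\section{Introduction}

\subsection{Pure Hotelling games on networks and on surfaces}

In the model of spatial competition that goes back to \citet{H}, sellers choose locations and each consumer buys from the nearest one. The game is called pure when prices are fixed. Its existence theory is well developed for one-dimensional markets. A uniformly populated network has an equilibrium in pure strategies once there are enough players \citep{P,FS}. \citet{F} showed that an arbitrarily small tilt of the density can destroy all these equilibria. He also found the statement that survives: for a positive Lipschitz density and enough players, there is a profile in which no deviation multiplies a payoff by more than $1+\epsilon$.

Geographic markets have two dimensions, and there the arguments used on networks break down. On a uniform segment, a player's payoff does not change as he moves between his neighbors, and suitably placed players cut the market into pieces that can be treated separately. In the plane, a payoff is a piecewise rational function of the location, and each player is tied to a whole ring of neighbors. The classical equilibria are the hexagonal and square lattices in the infinite uniform plane. A single lattice cannot follow a strongly varying density, close up on a sphere, or fit a curved boundary.

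We prove that Fournier's existence theorem holds on every closed smooth surface, for every continuous positive density. For markets with a smooth boundary, including all smooth bounded regions of the plane, we obtain the same conclusion outside a layer of $O(\sqrt n)$ players. The players of that layer can gain at most $3\%$.

The main tool is an identity. The Voronoi diagram of a player's rivals carries a measure that gives mass exactly $\pi$ to his cell, wherever he locates, provided the cell is bounded. The area of the cell is half the integral, for this measure, of the squared distance to the rivals. Finding a best response thus amounts to spending a fixed budget where that distance is largest. This gives a large and flexible family of exact equilibria in the uniform plane. It includes hexagonal patterns with defects, and the defects allow the spacing of the players to follow the density.

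Section \ref{se:model} defines the game and section \ref{se:result} states the main theorem. The identity and the exact equilibria are in section \ref{se:exact}. The theorem is proved in section \ref{se:proof}, except for a computation at the boundary, given in the Annex.

\subsection{Literature}

We begin with games with many players. Besides the papers on networks cited above, \citet{BP} bound the additive error of approximate equilibria on a line. \citet{NS} and \citet{FHMT} obtain pure equilibria in general spaces when only finitely many locations are some consumer's first choice. Our proof follows the outline of \citet{F}: we start from exact equilibria for locally constant densities, adjust the number of players, and control the error. Adjusting this number by local changes is an idea of \citet{FS}.

We turn to two-dimensional markets. \citet{EL} examined the uniform disc numerically and conjectured that it has no pure equilibrium with more than two players. \citet{S} proved non-existence for three players. \citet{OA} showed that the hexagonal and square lattices are equilibria of the infinite uniform plane, and \citet{K} gave a short proof for the square lattice. Both are special cases of Theorem \ref{thm:cover} below. We know of no earlier construction of multiplicative $\epsilon$-equilibria, for arbitrarily small $\epsilon$, with a general density in two dimensions.

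Finally, several geometric ingredients have a history. The maximization of the area of a Voronoi cell is studied by \citet{DKS} and \citet{CHLM}. Tilings whose faces all have the same circumradius are called isoradial, and their flexibility is described by \citet{KS}. \citet{CM} use vertices of degrees five and seven to triangulate surfaces by nearly equilateral triangles. Dislocations, and their use for fitting a hexagonal pattern to a curved metric, come from the physics of crystals; see \citet{BNT}.

\section{The game $\mathcal H(n,M,f)$}\label{se:model}

\subsection{The market $M$}

The market $M$ is a compact connected region, with smooth and possibly empty boundary, of a complete smooth Riemannian surface. The distance $d$ and the area element $dz$ are those of this surface. Examples are a sphere, a flat torus, or a smooth bounded region of the plane with the Euclidean distance. Consumers have density $f:M\to\mathbb R^+$.

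We identify the plane with $\mathbb C$, and write $|A|$ for the area of a planar region or the length of a segment. The \emph{cell} of a player is the set of points at least as close to him as to any rival.

\subsection{The normal form of the game}

There are $n$ players, each with action set $M$. For a profile $\boldsymbol x\in M^n$, let $N(z)$ be the set of players $i$ who minimize $d(z,x_i)$. The payoff of player $i$ is
\[
p_i(\boldsymbol x)=\int_M\frac{\mathbf 1_{\{i\in N(z)\}}}{\operatorname{Card}N(z)}\,f(z)\,dz .
\]

\section{Existence of $\epsilon$-equilibrium in $\mathcal H(n,M,f)$}\label{se:result}

\begin{definition}
Player $i$ is \emph{$\epsilon$-satisfied} in $\boldsymbol x$ if $p_i(y,\boldsymbol x_{-i})\le(1+\epsilon)p_i(\boldsymbol x)$ for every $y\in M$. The profile is a \emph{multiplicative $\epsilon$-equilibrium} if all players are $\epsilon$-satisfied.
\end{definition}

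We use two conditions on the density.

\medskip
\noindent\textbf{(C1)}: $f$ is continuous and positive on $M$.

\noindent\textbf{(C2)}: $f$ is Lipschitz.

\begin{theorem}\label{thm:main}
Assume \textbf{(C1)}. For every $\epsilon>0$ there is an integer $N(\epsilon)$ such that the following holds for every $n\ge N(\epsilon)$.
\begin{itemize}
\item[(a)] If $M$ has no boundary, $\mathcal H(n,M,f)$ has a multiplicative $\epsilon$-equilibrium in pure strategies.
\item[(b)] If $M$ has a boundary, $\mathcal H(n,M,f)$ has a multiplicative $0.03$-equilibrium in pure strategies in which all but $O(\sqrt n)$ players are $\epsilon$-satisfied.
\end{itemize}
If \textbf{(C2)} also holds, one can take $N(\epsilon)=O(\epsilon^{-2})$ as $\epsilon\to0$. The implied constants depend on $M$ and $f$.
\end{theorem}

\begin{remark}
Under \textbf{(C2)}, the relative gain in (a) is $O(n^{-1/2})$, the order of the diameter of a cell. The bound $O(1/n)$ of \citet{F} has the same meaning on a network. We do not know whether $0.03$ can be replaced by $\epsilon$ in (b). In particular, the theorem does not decide the conjecture of Eaton and Lipsey, which concerns exact equilibria.
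\end{remark}

\begin{proof}[Sketch of the proof]
Triangulations of the plane with a common circumradius and angles between $45^\circ$ and $75^\circ$ are exact equilibria for the uniform density (section \ref{se:exact}). One of them contains a dislocation. In subsection \ref{sub:planar} we blend it into the hexagonal lattice, and use pairs of dislocations to insert extra players. In subsection \ref{sub:form} we prescribe the size and orientation of the pattern at each point of $M$. In subsection \ref{sub:profile} we realize this prescription with exactly $n$ players. Subsection \ref{sub:eps} bounds the gain from a deviation.
\end{proof}

\section{A few exact equilibria}\label{se:exact}

In this section consumers have density $1$.

\subsection{The area of a cell}

Let $S\subset\mathbb C$ be locally finite, and let $\rho(z)$ be the distance from $z$ to $S$. The Voronoi diagram of $S$ is the set of points with at least two nearest points in $S$. We define a measure $\tau$ on it. On the edge separating $s$ from $s'$, with arc length $\ell$, put
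\[
d\tau=\frac{|s-s'|}{2\rho^2}\,d\ell .
\]
The measure of a piece of this edge is the angle under which it is seen from $s$, or equally from $s'$.

\begin{lemma}\label{le:area}
Let $y\notin S$, and suppose that the cell $V=\{z:|z-y|\le\rho(z)\}$ is bounded. Then
\[
\tau(V)=\pi\qquad\text{and}\qquad |V|=\frac12\int_V\rho^2\,d\tau .
\]
\end{lemma}

\begin{proof}
Each side $e_s$ of $V$ lies on the bisector of $y$ and some $s\in S$. Let $V_s$ be the part of $V$ contained in the former cell of $s$. The convex polygons $V_s$ tile $V$. The boundary of $V_s$ consists of $e_s$ and a part $D_s$ of the diagram. Each edge of the diagram inside $V$ belongs to two of the sets $D_s$.

A ray from $s$ that crosses $V_s$ enters through $e_s$ and leaves through $D_s$. Hence $\tau(D_s)$ is the angle under which $s$ sees $e_s$. By mirror symmetry, $y$ sees $e_s$ under the same angle. Summing over $s$ gives $2\tau(V)=2\pi$.

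In polar coordinates around $s$, the area $|V_s|$ is $\frac12\int_{D_s}\rho^2d\tau$ minus the area of the triangle with base $e_s$ and apex $s$. The mirror images of these triangles have apex $y$ and tile $V$. Summing gives $|V|=\int_V\rho^2d\tau-|V|$.
\end{proof}

A player who joins a rival at $s$ receives half of the cell of $s$. When $y$ tends to $s$ from two opposite directions, the cells of $y$ tend to two complementary parts of that cell. An upper bound for deviations to unoccupied points therefore holds for all deviations. We use this without further mention.

\begin{theorem}\label{thm:cover}
Let $X\subset\mathbb C$ and $R>0$. Suppose that every closed disc of radius $R$ contains at least one point of $X$, and that every open disc of radius $R$ contains at most two. Then one player at each point of $X$ is an exact equilibrium of the uniform plane. An additional player would earn at most $\pi R^2/2$.
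\end{theorem}

\begin{proof}
Let the player at $x$, whose cell is $P$, move to $y$, where his cell is $V$. Both cells are bounded. Apply Lemma \ref{le:area} to both, with $S=X\setminus\{x\}$. Since $\tau(V)=\tau(P)$,
\begin{equation}\label{eq:gain}
2(|V|-|P|)=\int_{V\setminus P}(\rho^2-R^2)\,d\tau+\int_{P\setminus V}(R^2-\rho^2)\,d\tau .
\end{equation}
Outside $P$, the function $\rho$ is the distance to $X$, so $\rho\le R$. A point $z$ of the diagram lying in $P$ has three points of $X$ within distance $\rho(z)$, so $\rho(z)\ge R$. Both integrals are therefore nonpositive. The last claim is Lemma \ref{le:area} with $S=X$.
\end{proof}

\subsection{Hexagonal patterns with defects}

An \emph{$R$-tiling} is an edge-to-edge triangulation of the plane in which every triangle has circumradius $R$ and angles in $[45^\circ,75^\circ]$. We use the same name for its set of vertices.

\begin{lemma}\label{le:tiling}
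An $R$-tiling satisfies the hypothesis of Theorem \ref{thm:cover}. The distance between two vertices is either in $[1.41R,1.94R]$ or at least $2.24R$. Every cell has area at least $9R^2/4$.
\end{lemma}

\begin{proof}
In a triangle with angles $A,B,C$, the side opposite $A$ has length $2R\sin A$. The corresponding altitude is $R(\cos(B-C)+\cos A)>1.12R$. So the triangles around a vertex cover the disc of radius $1.12R$ centered there, and non-adjacent vertices are at least $2.24R$ apart.

A point of a triangle is within distance $R$ of one of its vertices. It is not at distance less than $R$ from all three, because the triangle is acute. It is at distance more than $R$ from every other vertex. This proves the first claim.

It also shows that a cell is the polygon formed by the circumcenters of the $m\ge5$ triangles around its vertex. Its area is $\frac12R^2\sum_j\sin2\delta_j$, where $2\delta_j$ are the angles subtended by its sides. Each $\delta_j$ is the complement of an angle of a triangle, so $\delta_j\in[15^\circ,45^\circ]$. Moreover $\sum\delta_j=180^\circ$, and $\delta_j+\delta_{j+1}$ is an angle of a triangle. By concavity $\sin2\delta_j\ge\frac14+\delta_j/60^\circ$, so the sum of the sines is at least $9/2$ if $m\ge6$. If $m=5$, then $\delta_j\ge180^\circ-2\cdot75^\circ=30^\circ$. Concavity on $[30^\circ,45^\circ]$ then gives a sum of at least $2+3\sqrt3/2>9/2$.
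\end{proof}

Let $\Lambda$ be the lattice generated by $\sqrt3$ and $\sqrt3e^{i\pi/3}$. Its triangles are equilateral with circumradius $1$. We need five kinds of tilings.

\begin{itemize}
\item[(E1)] \emph{Lattices} generated by a triangle with angles in $[45^\circ,75^\circ]$.

\item[(E2)] \emph{Twins}: the half of such a lattice on one side of a line of edges, together with its mirror image.

\item[(E3)] \emph{Cones}: $m\in\{5,7\}$ sectors of angle $2\pi/m$, each filled as a lattice by the same isosceles triangle of apex angle $2\pi/m$.

\item[(E4)] \emph{Slipped lattices.} Cut $\Lambda$ between two consecutive lines of edges, and let $\nu$ be the unit normal pointing into one half. Translate that half by $\nu(e^{\pm it}-1)$, with $0\le t\le\pi/6$. In the cut strip, the apex of a triangle based on the fixed half slides along its circumcircle. All triangles of the strip keep circumradius $1$, and have angles $\pi/3$ and $\pi/3\pm t/2$.

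\item[(E5)] \emph{The dislocation.} Put $a=i\sqrt3$ and $c=(1+\sqrt3)(1+i)/2$. Write $\Lambda[\theta,\theta']$ for the points of $\Lambda$ in the closed sector of arguments $[\theta,\theta']$. Let $\Gamma_0$ be the union of
\[
\Lambda[\pi,2\pi],\quad c+\Lambda[0,\tfrac\pi3],\quad a+\Lambda[\tfrac\pi3,\tfrac{2\pi}3],\quad -\bar c+\Lambda[\tfrac{2\pi}3,\pi].
\]
\end{itemize}

Let us check that $\Gamma_0$ is a $1$-tiling. Its four sectors are separated by four half-strips and by the triangles $(0,c,a)$ and $(0,a,-\bar c)$. These triangles have circumradius $1$ and angles $45^\circ,60^\circ,75^\circ$. For $j=1,\dots,4$, put
\[
\nu_j=ie^{i(j-1)\pi/3},\qquad J_j(t)=\nu_j(e^{\mp it}-1),
\]
with the minus sign for $j=1,2$ and the plus sign for $j=3,4$. The successive offsets $c$, $a-c$, $-\bar c-a$, $\bar c$ between the sectors are congruent to $J_1(\frac\pi6),\dots,J_4(\frac\pi6)$ modulo $\Lambda$, and each half-strip is the corresponding strip of (E4). We also record that
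\begin{equation}\label{eq:burgers}
\textstyle\sum_jJ_j(\pi/6)=\sqrt3 .
\end{equation}

The lattices already give exact equilibria with finitely many players.

\begin{corollary}
On any flat two-dimensional torus with uniform density, there is an exact pure equilibrium for every sufficiently large $n$.
\end{corollary}

\begin{proof}
Let the torus be $\mathbb C/L$. As $n\to\infty$, the sublattices of index $n$ of $L$ become equidistributed in the space of lattices modulo similarity \citep{COU}. So for large $n$ one of them, $L'$, is of type (E1). The lattice $L'/n$ contains $L$ with index $n$ and defines a profile of $n$ players. For large $n$ its cells are small compared with the torus, and all deviation payoffs equal payoffs in the plane.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{se:proof}

Until the last paragraph of this section, we assume \textbf{(C1)} and \textbf{(C2)}. Constants may depend on $M$ and $f$.

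Two planar sets are \emph{$\eta$-close in a disc} if there is a partial matching between them that covers all their points in the disc and pairs points at distance at most $\eta$. A planar set is \emph{$\eta$-regular} if, in each disc of radius $200$, it is $\eta$-close to some $1$-tiling.

On $M$ we use a small scale $h$. The \emph{local picture} at $z$ is the disc of radius $100$ in normal coordinates centered at $z$, with unit of length $h/\sqrt{f(z)}$. Put
\[
H=\{\operatorname{Im}z\ge-1\},\qquad\Lambda_+=\Lambda\cap H .
\]

\begin{definition}
A finite set $X\subset M$ is \emph{$(h,\eta)$-regular} if each local picture is of one of two types.
\begin{itemize}
\item[(I)] It avoids $\partial M$, and $X$ is $\eta$-close in it to an $R$-tiling with $0.99\le R\le1.15$.
\item[(II)] It meets $\partial M$. After a Euclidean isometry, $X$ is $\eta$-close in it to $\Lambda_+$, and $M$ coincides with $H$ except within distance $\eta$ of $\partial H$.
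\end{itemize}
\end{definition}

We construct a set of exactly $n$ points that is $(h,O(\sqrt h))$-regular, with $h$ of order $n^{-1/2}$.

\subsection{Two modifications of the hexagonal lattice}\label{sub:planar}

Let $\T=\mathbb C/\Lambda$. Our sets are mostly zero sets of maps $\phi(z)=z-\sigma(z)$ with values in $\T$. We use two facts about a region where $\sigma$ has a small Lipschitz constant $\eta$. First, by the contraction principle, the zero set is $O(\eta)$-close to a translate of $\Lambda$ in discs of bounded radius. Second, the hexagonal cell of $\Lambda$ can be pulled back around each zero. These pieces tile the region, apart from a band of bounded width along its boundary. Up to the zeros in this band, the number of zeros is therefore $|\T|^{-1}\int|\det d\phi|$.

Define
\[
v(z)=\frac{\sqrt3}{2\pi}\arg(z-i)\in\mathbb R/\sqrt3\,\mathbb Z,\qquad \Gamma^*=\{z\ne i:\ z-v(z)\in\Lambda\}.
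\]

\begin{lemma}\label{le:disloc}
For large $K$ there is an $O(1/K)$-regular set $\Gamma_K$ that equals $\Gamma^*$ for $|z|\ge3K$. In the disc $|z|<3K$, the cardinalities of the two sets differ by $O(K)$.
\end{lemma}

\begin{proof}
For $|z|\ge10$, the set $\Gamma_0$ is given by $z-\sigma_0(z)\in\Lambda$. Here $\sigma_0$ equals $0,c,a,-\bar c$ on the four regions bounded by the midlines of the half-strips. As a map to $\T$, it jumps by $J_j(\pi/6)$ when midline $j$ is crossed counterclockwise.

Choose bounded functions $\chi_j$ with gradient $O(1/|z|)$ off midline $j$. Require $\chi_j=1$ in a thin sector on the counterclockwise side of that midline, and $\chi_j=0$ in thin sectors on its other side and around the other midlines. Let $t(r)$ be $\pi/6$ for $r\le K$, zero for $r\ge2K$, and affine in between. Put
\[
\sigma_1=\sigma_0+\sum_j\chi_j\cdot\big(J_j(t(|z|))-J_j(\pi/6)\big).
\]
Its jumps are $J_j(t(|z|))$, so it is continuous for $|z|\ge2K$. There, by \eqref{eq:burgers}, a lift increases by $\sqrt3$ in one counterclockwise turn. Hence $\sigma_1-v$ has a bounded single-valued lift on the annulus $2K\le|z|\le3K$. Cutting this lift off gives a map $\sigma$ equal to $\sigma_1$ for $|z|\le2K$ and to $v$ for $|z|\ge3K$. Apart from the jumps, its gradient is $O(1/K)$.

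Let $\Gamma_K$ be $\Gamma_0$ for $|z|\le K$, and the zero set of $z-\sigma(z)$ elsewhere. A disc of radius $200$ that reaches $|z|\ge K$ meets at most one jump. If it meets none, $\Gamma_K$ is $O(1/K)$-close in it to a translate of $\Lambda$. Otherwise, freezing $\sigma$ on each side of the jump gives a tiling (E4). Its vertices are at distance more than $1/2$ from the midline, so the contraction principle applies on each side separately.

Finally, the Jacobians of the two defining maps are $1+O(1/K)$ and $1+O(1/|z|)$, and the midlines have length $O(K)$. So both sets have $9\pi K^2/|\T|+O(K)$ points in the disc.
\end{proof}

\begin{lemma}\label{le:insert}
There is a constant $C$ with the following property. For large $K$ and every integer $j\in[0,K]$, some $O(1/K)$-regular set $\Lambda_{K,j}$ equals $\Lambda$ outside the disc $|z|<CK$ and has exactly $j$ more points than $\Lambda$ inside it.
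\end{lemma}

\begin{proof}
Let $B$ be the disc $|z|\le3K$, and let $j_0=O(K)$ be the excess of $\Gamma_K$ over $\Gamma^*$ in $B$. Take $\ell\in\Lambda$ with $10K\le\operatorname{Re}\ell\le11K$ and $\operatorname{Im}\ell=O(K)$. Consider
\[
v(z)+v(\overline{z-\ell})=\frac{\sqrt3}{2\pi}\arg\frac{z-i}{z-\ell+i}.
\]
Add a real function of gradient $O(1/K)$, obtained by cutting off the second term near $B$, the first term near $\ell+B$, and the whole sum far away. We get a map $w$ equal to $v(z)$ on $B$, to $v(\overline{z-\ell})$ on $\ell+B$, and to $0$ for $|z|\ge CK$.

Since $w$ is real, the solutions of $z-w(z)\in\Lambda$ lie on the horizontal rows of $\Lambda$. These rows stay at distance at least $1/2$ from the singular points $i$ and $\ell-i$. So $w$ has slope at most $\sqrt3/\pi<1$ along them, and $z-w(z)$ is increasing along each row. The number of solutions in a row therefore differs from that in $\Lambda$ by minus the winding number of $w$ along it. This winding number is zero unless the row passes between the singular points. In that case it is $\pm1$, according to which of them is higher.

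Moving $\ell$ up by one row thus increases the total excess by one. Choose $\ell$ so that the excess is $j-2j_0$. Then replace the points in $B$ by those of $\Gamma_K$, and the points in $\ell+B$ by those of $\ell+\overline{\Gamma_K}$.
\end{proof}

\subsection{The size and orientation of the pattern}\label{sub:form}

The homogeneous harmonic polynomials of degree six on the tangent planes of $M$ form a vector bundle of rank two. A nonzero one attains its maximum on the unit circle at the vertices of a regular hexagon. By transversality, there is a smooth section with a finite set $Z$ of nondegenerate interior zeros whose hexagon contains the tangent direction along $\partial M$.

Near a point of $Z$, take an isothermal coordinate $w=re^{i\theta}$ in which $f$ times the metric is $(1+O(r))|dw|^2$. The hexagon turns by $\pm\pi/3$ around the zero. After a homotopy in a small punctured disc, we may assume that near the zero it contains the direction of argument $(1-\kappa)\theta$. Here $\kappa=m/6$ and $m\in\{5,7\}$.

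Locally on $M\setminus Z$, choose an orthonormal frame whose first vector belongs to the hexagon. Let $(e^1,e^2)$ be the dual frame, and put
\[
\alpha_0=\sqrt f\,(e^1+ie^2).
\]
Two choices differ by one of the twelve linear isometries that preserve $\Lambda$. In what follows, every function or form on $M$ with values in $\mathbb C$ or $\T$ is defined relative to such a choice, and transforms by the same isometry. In other words, we work with sections of a flat bundle. Differentials and zero sets are well defined. Along $\partial M$ we use the frame formed by the tangent and the inward normal. Near $Z$, the form $\alpha_0$ is $e^{i(\kappa-1)\theta}dw$ times a positive factor $1+O(r)$.

\begin{lemma}\label{le:form}
There are a union $\Delta$ of disjoint small closed discs around the points of $Z$ and a $1$-form $\alpha$ with the following properties.
\begin{itemize}
\item[(i)] Outside $\Delta$ and near $\partial\Delta$, we have $\alpha=\lambda\alpha_0$. The function $\lambda$ is Lipschitz, takes values in $[0.9,1.01]$, and equals $1$ near $\partial M$.
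\item[(ii)] On $\Delta$, we have $\alpha=d\zeta$ for a continuous, piecewise smooth $\zeta$. In local pictures contained in $\Delta$, the set $\{\zeta\in h\Lambda\}$ satisfies (I) with $\eta=O(h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first a linear map $z\mapsto Az+B\bar z$ with
\begin{equation}\label{eq:AB}
0.9\le|A|\le1.01,\qquad k:=|B/A|\le1/8 .
\end{equation}
Its inverse multiplies the three sides of a triangle of $\Lambda$ by the numbers $(1-ke^{i(\psi+2\pi j/3)})/(A(1-k^2))$, for some $\psi$ and $j=0,1,2$. So angles change by at most $2\arcsin(1/8)<15^\circ$. The circumradius, which is the product of the sides divided by four times the area, becomes
\[
\frac{|1-k^3e^{3i\psi}|}{|A|(1-k^2)^2}\in[0.99,1.15].
\]

Now work near a point of $Z$. For $\zeta_1=G(r)e^{i\kappa\theta}$ and $u=rG'/G$,
\[
d\zeta_1=\frac Gr\,e^{i(\kappa-1)\theta}\Big(\frac{u+\kappa}2\,dw+\frac{u-\kappa}2\,e^{2i\theta}d\bar w\Big).
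\]
Let $\gamma=12/11$ if $m=5$, and $\gamma=6/7$ if $m=7$. Take $G=\gamma r$ up to a small radius $r_0$. Then let $u$ move smoothly and monotonically from $1$ to $\kappa$ and stay there. Do this, and end the disc, within an interval so short that $G/r$ remains as close to $\gamma$ as we wish. Near the boundary of the disc, $d\zeta_1$ is a positive multiple of $\alpha_0$. Throughout, $\gamma(u+\kappa)/2\in[10/11,1]$ and $|u-\kappa|/(u+\kappa)\le1/11$.

The $m$ rays $\theta\in\frac{2\pi}m\mathbb Z$ cut the disc into sectors. In one sector, rotate the source and the target so that the sector is $|\theta|\le\pi/m$ and $\zeta_1$ keeps its formula. Put
\[
\zeta_0=\frac{\gamma(1+\kappa)}2(w+\mu\bar w),\qquad \mu=\frac{\sin(\pi/m-\pi/6)}{\sin(\pi/m+\pi/6)},\qquad|\mu|<0.115 .
\]
This map sends the two bounding rays symmetrically to the rays of arguments $\pm\pi/6$. So the definitions on adjacent sectors agree.

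Let $\zeta=(1-\chi(r))\zeta_0+\chi(r)\zeta_1$. Here $\chi$ increases from $0$ near the center to $1$ at $r_0$, with $r|\chi'|$ as small as we wish. In a sector we have $|(\kappa-1)\theta|\le\pi/30$ and $|\zeta_1-\zeta_0|=O(r)$. It follows that $d\zeta=A\alpha_0+B\bar\alpha_0$, with \eqref{eq:AB} satisfied throughout the disc. Set $\alpha=d\zeta$ there, and extend $\lambda$ to obtain (i).

Near the center, $\{\zeta\in h\Lambda\}$ is a cone (E3) in the coordinate $w$. Elsewhere, $\zeta$ is smooth on each closed sector. It maps each of the $m$ rays into a line of edges of $\Lambda$ through $0$, and it commutes with the corresponding reflections. Linearize $\zeta$ at a point of the local picture, chosen on a ray if the picture meets one. This gives (E1) or (E2), with an error $O(h)$ in local units. Passing from $w$ to normal coordinates is a similarity up to another error $O(h)$.
\end{proof}

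\subsection{Description of the profile}\label{sub:profile}

We would like to place the players at the zeros of a map $\phi$ to $\T$ with $d\phi=\alpha/h$. In general no such map exists, because $\alpha$ is not closed. Dislocations absorb the discrepancy.

\begin{proposition}\label{prop:profile}
For every large $n$ there is an $(h,O(\sqrt h))$-regular set of exactly $n$ points, with $h$ of order $n^{-1/2}$.
\end{proposition}

\begin{proof}
\textbf{First step: a grid.} Fix a smooth triangulation of $M$. Cut each of its triangles into $\lceil h^{-1/2}\rceil^2$ smaller ones in the standard way, and call these \emph{blocks}. A block has diameter of order $\sqrt h$ and angles bounded below.

Extend $\zeta$ smoothly to a function $\tilde\zeta$ supported near $\Delta$. The form $\beta=\alpha-d\tilde\zeta$ is Lipschitz and vanishes on $\Delta$. Let $\omega$ be a smooth function, supported in a thin collar of $\partial M$, that equals $-i$ on $\partial M$.

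We define a map $\psi$ from the edges of the blocks to $\T$, equal to $0$ at their vertices. Along an edge, let $\psi$ be the primitive of $\beta/h$ plus a linear correction that brings its final value into $\Lambda$. A correction of size at most $1$ suffices. On edges contained in $\Delta$ we take it to be zero. On edges in $\partial M$ the primitive is real, and we take a real correction. On all edges, put
\[
\phi=\tilde\zeta/h+\omega+\psi .
\]
Then $\phi$ takes values in $-i+\mathbb R$ modulo $\Lambda$ on $\partial M$, and along edges
\begin{equation}\label{eq:dphi}
h\,d\phi=\alpha+O(\sqrt h).
\end{equation}

\textbf{Second step: filling the blocks.} On a block contained in $\Delta$, put $\phi=\zeta/h$.

On any other block, $\alpha=\lambda\alpha_0$ if $h$ is small. Let $\xi$ be a normal coordinate at one of its points, composed with a similarity so that $d\xi=\alpha/h$ at that point. In this coordinate the block has perimeter $O(h^{-1/2})$ and contains a disc of radius of order $h^{-1/2}$. Since $\alpha$ is Lipschitz, \eqref{eq:dphi} shows that $\sigma=\xi-\phi$ is $O(\sqrt h)$-Lipschitz on its boundary.

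A lift of $\sigma$ therefore increases by a bounded element of $\Lambda$ in one counterclockwise turn. Write this element as $\sum_k\sqrt3\,\varepsilon_k$, where the $\varepsilon_k$ are sixth roots of unity and the number of terms is uniformly bounded. Let $K$ be a sufficiently small fixed multiple of $h^{-1/2}$. In the block, choose one disc of radius $3K$ for each term, centered at a point $\xi_k\in\Lambda$, and one \emph{spare} disc of the same radius. Keep these discs at distance at least $K$ from each other and from the boundary.

On the circle bounding disc $k$, set $\sigma=v_k$, where $v_k(\xi)=\varepsilon_k v((\xi-\xi_k)/\varepsilon_k)$. On each of these circles, and on the boundary of the block, $\sigma-\sum_kv_k$ has a bounded single-valued lift. These curves are at least $K$ apart, so the lifts form an $O(\sqrt h)$-Lipschitz function on their union. Extend its real and imaginary parts to the block with the same Lipschitz bound, and add back $\sum_kv_k$. This defines $\sigma$, and hence $\phi=\xi-\sigma$, outside the discs indexed by $k$. Estimate \eqref{eq:dphi} holds there almost everywhere.

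Let $X_h$ consist of the zeros of $\phi$ outside these discs, and of the points of $\xi_k+\varepsilon_k\Gamma_K$ inside disc $k$. The map defining this last set agrees with $\phi$ on the circle.

The set $X_h$ is $(h,O(\sqrt h))$-regular. Within the blocks contained in $\Delta$ this is Lemma \ref{le:form}, and within the discs it is Lemma \ref{le:disloc}. In every other local picture, a lift of the defining map is a similarity of ratio $\lambda$ plus an $O(\sqrt h)$-Lipschitz map. This gives (I), with $R=1/\lambda$, when the picture avoids $\partial M$. Otherwise it gives (II), because $\lambda=1$ and we can choose the lift to have imaginary part $-1$ on $\partial M$.

\textbf{Third step: the number of players.} There are $O(1/h)$ dislocations, and each has $O(h^{-1/2})$ points near its midlines. There are $O(1/h)$ points near $\partial M$ and near the rays in $\Delta$. Elsewhere the defining map satisfies \eqref{eq:dphi}. Counting by the Jacobian gives constants $c_0,c_1>0$ such that
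\[
\big|\operatorname{Card}X_h-c_0h^{-2}\big|\le c_1h^{-3/2}.
\]
Choose $h$ by $c_0h^{-2}+c_1h^{-3/2}=n$. Between $0$ and $2c_1h^{-3/2}$ players are then missing.

On a spare disc, a lift of $\phi$ is a chart whose image contains a disc of radius $2K$. Let $K'=K/Q$, where $Q$ is a large constant. This image contains on the order of $Q^2$ disjoint discs of radius $2CK'$ centered at points of $\Lambda$. In each of them we may replace $\Lambda$ by a translate of $\Lambda_{K',j}$, for any integer $j\in[0,K']$. By Lemma \ref{le:insert}, the set remains $(h,O(\sqrt h))$-regular.

The number of spare discs is of order $1/h$. We can thus add any number of points up to a bound of order $h^{-1}Q^2K'$, that is, of order $Qh^{-3/2}$. Since $c_1$ does not depend on $Q$, a large fixed $Q$ lets us reach exactly $n$.
\end{proof}

\subsection{$\epsilon$-equilibrium in the general game}\label{sub:eps}

\begin{proposition}\label{prop:eps}
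Let $h$ and $\eta$ be small, and place one player at each point of an $(h,\eta)$-regular set $X$. Then every player is $0.0295$-satisfied. Every player farther than $120$ local units from $\partial M$ is $O(\eta^2+h)$-satisfied.
\end{proposition}

\begin{proof}
Let the player at $x$ deviate to $y$. We work in the local picture at $y$ and measure payoffs in units of $h^2$. Every consumer has two players within $2.5$ local units, and local units at points a distance $O(h)$ apart agree up to a factor $1+O(h)$. So the deviator's customers lie within distance $3$ of $y$, and only rivals within distance $6$ matter.

In the picture, the density is $1+O(h)$. In normal coordinates the squared distance differs from the Euclidean one by a smooth function vanishing to fourth order. After rescaling, this function is $O(h^2)$ in $C^1$ norm. Hence, for a rival $s$,
\[
d(z,y)^2-d(z,s)^2=|z-y|^2-|z-s|^2+O(h^2|y-s|).
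\]
Bisectors thus move by $O(h^2)$, however close $y$ is to $s$. Up to errors $O(h)$, we may compute payoffs as Euclidean areas.

By Lemma \ref{le:tiling}, every player initially earns more than $2.2$, since $\frac94(0.99)^2>2.2$ and the cells of $\Lambda_+$ in $H$ have area at least $3\sqrt3/2$.

\emph{Case 1: the picture has type (I) and $x$ is farther than $10$ from $y$.} On the new cell, $\rho\le R+\eta$. By Lemma \ref{le:area} its area is at most $\frac\pi2(1.15+\eta)^2<2.1$. The deviation is not profitable.

\emph{Case 2: the picture has type (I) and $x$ is within $10$ of $y$.} We use \eqref{eq:gain}. The argument of Theorem \ref{thm:cover} now gives $\rho\le R+\eta$ on $V\setminus P$, and $\rho\ge R-\eta$ on the part of the diagram in $P$. Therefore
\[
|V|-|P|\le O(\eta)\cdot\tau\big(\{z\in V\cup P:\ |\rho(z)-R|\le\eta\}\big).
\]
Only boundedly many edges meet $V\cup P$. On the edge between $s$ and $s'$ we have $\rho^2=|s-s'|^2/4+\ell^2$, where $\ell$ is measured from the midpoint of $s$ and $s'$. By Lemma \ref{le:tiling}, $|s-s'|/2$ is at most $0.97R+\eta$ or at least $1.12R-\eta$. So the part of the edge where $|\rho-R|\le\eta$ has length $O(\eta)$, and $\tau$-measure $O(\eta)$. The gain is $O(\eta^2+h)$.

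\emph{Case 3: the picture has type (II).} The bounds of Lemma \ref{le:boundary} in the Annex hold up to an error that tends to zero uniformly with $h$ and $\eta$. To see this, take a sequence of deviations with $h,\eta\to0$. Along a subsequence, the position of $y$ relative to $\Lambda_+$ converges, and so does its direction from the nearest rival. The cells then converge to a cell in $H$, or to a rival's cell cut by a line through that rival. The latter is itself a limit of cells in $H$.

If $x$ is farther than $10$ from $y$, the new payoff is therefore at most $2+o(1)<2.2$. Otherwise $x$ is within $120$ units of $\partial M$, and his payoff is multiplied by at most $1.029+o(1)$.
\end{proof}

In Proposition \ref{prop:profile} we have $\eta^2+h=O(n^{-1/2})$, and only $O(1/h)=O(\sqrt n)$ players lie within $120$ units of $\partial M$. This proves Theorem \ref{thm:main} under \textbf{(C2)}.

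If $f$ only satisfies \textbf{(C1)}, choose a Lipschitz $\tilde f$ with $\tilde f\le f\le(1+\epsilon')\tilde f$, and use the profile built for $\tilde f$. The ratio of any two payoffs changes by a factor of at most $1+\epsilon'$, so a small $\epsilon'$ gives (a) and (b). The constant in $O(\sqrt n)$ can be taken independent of $\epsilon'$: every payoff for $\tilde f$ lies between $2h^2$ and $5h^2$, so $nh^2$ is comparable to $\int_Mf$. \qed

\section{Annex}

\begin{lemma}\label{le:boundary}
Let the players be at the points of $\Lambda_+$, and let consumers have density $1$ on $H$. An additional player located in $H$ earns less than $2$. No player can multiply his payoff by more than $1.029$ by moving within $H$.
\end{lemma}

\begin{proof}
Call $\sqrt3\,\mathbb Z$ the \emph{first row}. Its players earn $7\sqrt3/4$, and the others earn $3\sqrt3/2$. Let $S=\Lambda_+$ for an additional player, and $S=\Lambda_+\setminus\{x\}$ when the player at $x$ moves. Let $y=a+ib\notin S$ be the new location; by continuity we may assume $b>-1$. Let $V$ be its cell in $H$, let $I=V\cap\partial H$, and let $\vartheta$ be the angle under which $y$ sees $I$.

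The nearest rivals of points of $\partial H$ are in the first row, at distance $1$ from that line. Repeat the proof of Lemma \ref{le:area}, noting that rays may now leave through $I$ and that $I$ is an extra side of $V$. We get
\[
2\tau(V)+\int_I\rho^{-2}=2\pi-\vartheta,\qquad 2|V|=\int_V\rho^2d\tau+\Big(1+\frac b2\Big)|I| .
\]
Hence
\begin{equation}\label{eq:Phi}
\Phi:=2|V|-\pi=\int_V(\rho^2-1)\,d\tau+\frac12\int_I(1-\rho^{-2})+\frac12\big((1+b)|I|-\vartheta\big).
\end{equation}
Let $\Phi_x$ be the value at $y=x$. It suffices to prove three bounds: $\Phi\le0.66$ for an additional player, $\Phi\le\Phi_x+0.17$ if $x$ is in the first row, and $\Phi\le\Phi_x+0.1$ for any other $x$.

\medskip
\noindent\textbf{The diagram.} Only two kinds of segments can contribute positively to the first integral in \eqref{eq:Phi}.

The \emph{spokes} join $x$ to the vertices of its hexagon. There are six, or only the three upper ones if $x$ is in the first row. At the point $x+t\nu$ of a spoke with direction $\nu$, we have $\rho^2=3-3t+t^2$. A whole spoke contributes $s_0=\sqrt3/2-\pi/6\in(0.342,0.343)$, at a rate between $0$ and $1/\sqrt3$ per unit length. The point $x+t\nu$ is in $V$ if and only if $t(3-2\langle\nu,y-x\rangle)\le3-|y-x|^2$. Thus
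\begin{equation}\label{eq:spoke}
\text{if }\langle\nu,y-x\rangle\le0,\text{ the spoke contributes at most }\tfrac1{\sqrt3}\big(1-\tfrac13|y-x|^2\big)_+ .
\end{equation}

The \emph{legs} are the vertical segments from height $0$ to height $-1$, midway between consecutive rivals of the first row. Let $2q$ be the distance between these rivals, and call the lower endpoint the \emph{foot}. A \emph{short} leg has $q=\sqrt3/2$. Only its lower half contributes positively, and by less than $0.1$. If $x$ is in the first row, there is also one \emph{long} leg below $x$. It has $q=\sqrt3$, a positive integrand, and total contribution $\sqrt3-\pi/6<1.209$.

We have $\Phi_x=3s_0+2\sqrt3-\pi/2>2.92$ in the first row, and $\Phi_x=6s_0$ elsewhere.

On $\partial H$, the function $|z-y|^2-\rho(z)^2$ is convex and piecewise affine, with breakpoints at the feet. So $I$ contains a foot if it is nonempty. Going up a leg, the same function has slope $-2b$.

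\medskip
\noindent\textbf{A formula when $I$ contains exactly one foot.} Let $s_\pm$ be the two rivals adjacent to that leg. The abscissa of $y$ lies strictly between theirs. Let $\gamma_\pm$ be the signed angles of elevation of $y$ seen from $s_\pm$. The endpoints of $I$ lie on the two bisectors, so $|I|=q-(1+b/2)\sum_\pm\tan\gamma_\pm$.

Let $\omega_\pm$ be the angle at $s_\pm$ between the top of the leg and the corresponding endpoint of $I$. Then $\omega_++\omega_-=2\tau(\text{leg})+\int_I\rho^{-2}$. Each endpoint forms an isosceles triangle with $y$ and its rival, which gives $\vartheta=\pi-\sum_\pm(\omega_\pm+2\gamma_\pm)$. The whole leg and the last two terms of \eqref{eq:Phi} therefore contribute together
\begin{equation}\label{eq:Psi}
\Psi=2q-\frac\pi2+\frac{qb}2+\sum_\pm\Big(\gamma_\pm-\big(1+\tfrac b2\big)^2\tan\gamma_\pm\Big).
\end{equation}

\medskip
\noindent\textbf{Case 1: $b>0$.} Below height $0$, the cell stays between the abscissas of two consecutive rivals of the first row. So it meets at most one leg. If $I$ is empty, the three bounds follow from the contributions listed above.

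Otherwise $V$ contains the whole leg. Since $\gamma_\pm\le\tan\gamma_\pm$ and $\sum_\pm\tan\gamma_\pm\ge2b/q$,
\[
\Psi\le2q-\frac\pi2+\frac{qb}2-\frac{2b^2}q\le2q-\frac\pi2+\frac{q^3}{32}.
\]
For the long leg this gives $\Phi\le\Phi_x+0.163$. For a short leg it gives $\Psi<0.182$. In that case $V$ also contains the continuation of the leg up to height $1/2$, which contributes $\sqrt3/4-\pi/6<-0.09$. So $\Phi$ exceeds the contribution of the spokes by less than $0.1$.

\medskip
\noindent\textbf{Case 2: $b\le0$.} Now $I$ contains $a-i$, and $V$ meets a leg only if it contains the foot. Put $g(t)=t-\arctan t$, $g_1=g(\sqrt3/2)<0.1524$ and $g_2=g(\sqrt3)<0.685$. The integral of $1-\rho^{-2}$ along $\partial H$, from below a rival to an adjacent foot, is $g_1$ for a short leg and $g_2$ for the long one.

Split $I$ at $a-i$. Consider one part, seen from $y$ under an angle $\psi$, whose outer endpoint is at distance $\rho$ from $y$. Its share of $(1+b)|I|-\vartheta$ is $\frac12\rho^2\sin2\psi-\psi$. For fixed $\rho$, this decreases in $\psi$ on the range $\rho\cos\psi=1+b\le1$. So the share is at most $g(\sqrt{\rho^2-1})$. This is always at most $g_2$, since $\rho\le2$ on $\partial H$. It is at most $g_1$ if the endpoint is not below the gap left by $x$ in the first row, since then $\rho\le\sqrt7/2$.

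\emph{Case 2-a: the first row is complete.} Then $|I|\le\sqrt7<2\sqrt3$, so $I$ contains at most two feet. The legs and the last two terms of \eqref{eq:Phi} contribute at most $0.2+2g_1+g_1<0.66$. This settles the additional player. If the player at $x$ moves, then $|y-x|\ge3/2$, and by \eqref{eq:spoke} three spokes contribute at most $0.145$ each. So $\Phi-\Phi_x\le0.66-3(0.342-0.145)<0.1$.

In the remaining cases $x$ is in the first row. By symmetry we take $x=0$ and $a\ge0$.

\emph{Case 2-b: $I$ contains no short foot.} Formula \eqref{eq:Psi} applies with $q=\sqrt3$. Put $T_\pm=(1+b/2)\tan|\gamma_\pm|\le|b|/(\sqrt3\mp a)$. Then
\[
\Phi-\Phi_x\le-\tfrac{\sqrt3}2|b|+g(T_+)+g(T_-).
\]
We have $g(T_-)\le T_-^3/3\le|b|/15$. The right endpoint of $I$ has abscissa $(\sqrt3+a)/2+T_+<3\sqrt3/2$. If $T_+>\sqrt3/2$, then $\sqrt3-a\le2|b|/\sqrt3$. In either case $T_+\le\sqrt3/2+|b|/\sqrt3$. As $g$ is increasing and $1$-Lipschitz, we conclude that $\Phi-\Phi_x\le g_1$.

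\emph{Case 2-c: $a>2$.} The cell misses the long leg, so $I$ has only positive abscissas. Its part beyond $\sqrt3$ has length at most $\sqrt7$. Hence
\[
\Phi\le3s_0+0.2+\tfrac12(g_2+4g_1)+g_2<2.6<\Phi_x .
\]

\emph{Case 2-d: $a\le2$ and $I$ contains a short foot.} This foot is within $\sqrt7/2$ of $y$, so it can only be $3\sqrt3/2-i$. It follows that $a>1.27$ and $|y|\ge(\sqrt{31}-\sqrt7)/2>1.46$. By \eqref{eq:spoke}, the vertical spoke and the left spoke contribute at most $0.168$ each. Comparison with the rival at $-\sqrt3$ shows that $I$ starts to the right of $(a^2-4)/(2a+2\sqrt3)>-0.4$. It ends at or before $a+\sqrt7/2<2\sqrt3$. Since $1-\rho^{-2}\le3/4$ on $\partial H$,
\[
\Phi\le(0.343+0.336)+(1.209+0.1)+\tfrac12(0.3+g_2+2g_1)+\tfrac12(g_1+g_2)<3.06 ,
\]
which is less than $\Phi_x+0.17$.
\end{proof}

\end{document}
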